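# The First-Order Minimax Condition on Boundary Arcs of Higher-Order State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The first-order minimax condition of Mayne and Vinter tests a needle variation made at time $s$ against the state constraints at all active times $t\ge s$. For a constraint of order two or more the term $t=s$ vanishes, so the condition says nothing along boundary arcs. We ask whether this term can be deleted. It can when the dynamics and state constraints are analytic and the optimal control is piecewise analytic, but in general it cannot, even for $C^\infty$ data. We therefore study a weighted condition, in which the needle must move the linearized trajectory inward by a multiple of $\varphi(t-s)$. For $\varphi(s)=s^{q-1}$, with $q\ge2$ an integer, this condition is necessary for all problems whose constraint gradients and dynamics Jacobian have moduli of continuity $\theta_h$ and $\theta_f$ if and only if $\theta_h^{1/(q-1)}$ and, when $q\geq 3$, $\theta_f^{1/(q-2)}$ satisfy Dini's condition. For a weight vanishing to infinite order, it is necessary for all $C^\infty$ problems if and only if $\log\log(e/\varphi)$ is integrable. Under a weighted inward pointing hypothesis near the initial time, the same criteria decide the validity of a non-degenerate minimum principle, whose measure multiplier may have infinite mass.

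**Keywords** Optimal control · Minimax condition · Higher-order state constraints · Non-degenerate minimum principle

**Mathematics Subject Classification** 49K15 · 49K35 · 45D05

## 1 Introduction

In state constrained optimal control, a necessary condition may be satisfied for reasons that have nothing to do with the cost. Mayne and Vinter [9] showed that when this happens to the minimum principle, a simpler test can still reject a non-minimizer. Their *first-order minimax condition* comes from the convergence analysis of strong variation algorithms [11]. It asserts that, for almost every $s$, no needle variation at time $s$ strictly decreases, to first order, the cost, the active endpoint constraints, and the state constraints at every active time $t\ge s$.

The inclusion of $t=s$ has a price. If the time derivative of a constraint function does not depend on the control, a needle has no immediate first-order effect on it. The condition then holds automatically wherever that constraint is active. This applies to position constraints in mechanical systems, among them the constraint in Example Two of [9]. It is natural to ask whether it is enough to test the needle at the active times $t>s$.

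The answer depends on how fast the needle moves the linearized trajectory inward, and on the regularity of the data. Suppose that the inward displacement is at least a multiple of $\varphi(t-s)$. For $\varphi(s)=s^{q-1}$, the rate associated with a constraint of order $q\ge2$, continuous differentiability is not enough. Let $\theta_h$ and $\theta_f$ be moduli of continuity for the constraint gradients and for the Jacobian of the dynamics. The corresponding *weighted minimax condition* is necessary for all problems with these moduli exactly when

$$\int_0^1\theta_h(\rho)^{1/(q-1)}\frac{d\rho}{\rho}<\infty\quad\text{and, if } q\ge3,\quad \int_0^1\theta_f(\rho)^{1/(q-2)}\frac{d\rho}{\rho}<\infty. \tag{1}$$

Smoother data allow much smaller weights, but not arbitrary ones. If $\varphi$ vanishes to infinite order at $0$, the weighted condition is necessary for all problems with $C^\infty$ data exactly when

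$$\int_0^1\log\log\frac{e}{\varphi(s)}\,ds<\infty. \tag{2}$$

Hölder continuous first derivatives already suffice for the positive half of this statement. The negative half shows that the term $t=s$ cannot simply be deleted. We show that it can be deleted for analytic dynamics and state constraints and a piecewise analytic optimal control.

The proofs use an infinite cascade of variations. A single needle may violate the constraint before its inward effect is felt. We cover the violation with an earlier and smaller variation, cover that one with another, and so on. Conditions (1) and (2) allow the cascade to fit into a finite time. This mechanism is known in the theory of nontrivial solutions of scalar Volterra equations $z=k*g(z)$. The first integral in (1) corresponds to Gripenberg's criterion for power kernels [6], and (2) to results on power nonlinearities with flat kernels due to Bushell and Okrasiński [2] and Mydlarczyk [10]. We claim no novelty for these scalar thresholds. Our contribution is to show that they govern necessary conditions for finite-dimensional control systems, with a different exponent for the dynamics. The proofs do not rely on those papers.

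The cascade also gives a non-degenerate minimum principle for a fixed initial state on the constraint boundary. The principles in [1,3,4,8,12] require a control that acts inward at first order. They allow non-smooth data, which we do not consider. Karamzin and Pereira [7] have studied non-degeneracy for higher-order constraints, defined through successive time derivatives of the constraint function. Our inward pointing hypothesis involves only the linearization along the minimizer. The constraint need not have an order, and the data need not be twice differentiable. Two examples illustrate the difference.

## 2 Problem Formulation

We study the problem

$$(S)\ \begin{cases}\text{Minimize } g_0(x(1)) \text{ subject to}\\ \dot x(t)=f(x(t),u(t)),\quad u(t)\in\Omega,\quad\text{a.e. } t\in[0,1],\\ h_k(x(t))\le0\quad\text{for all } t\in[0,1],\ k=1,\dots,N_s,\\ x(0)=x_0,\quad g_j(x(1))\le 0\quad\text{for } j=1,\dots,r,\end{cases}$$

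with state in $\mathbb R^n$ and $\Omega\subset\mathbb R^m$. Write $\mathcal U$ for the set of measurable functions $u:[0,1]\to\Omega$. A *process* $(x,u)$ consists of $u\in\mathcal U$ and the corresponding solution $x$ starting at $x_0$. It is *admissible* if it satisfies all the constraints. As in [9], we assume throughout:

- **(H1):** $\Omega$ is compact, and every $g_j$ and $h_k$ is of class $C^1$.
- **(H2):** $f$ and $\nabla_xf$ are continuous, and $|f(x,u)|\le c(1+|x|)$ on $\mathbb R^n\times\Omega$ for some $c$.

By Gronwall's inequality, all state trajectories lie in a fixed closed ball $X$.

A *modulus* is a bounded, continuous, concave, non-decreasing function $\theta$ on $[0,\infty)$ that vanishes only at $0$. The data *have moduli* $(\theta_h,\theta_f)$ if, for some $C$,

$$|\nabla h_k(x)-\nabla h_k(x')|\le C\theta_h(|x-x'|),\qquad |\nabla_xf(x,u)-\nabla_xf(x',u)|\le C\theta_f(|x-x'|)$$

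for all $k$, all $x,x'\in X$ and all $u\in\Omega$. Under (H1)–(H2), such a pair always exists.

A *weight* is a continuous non-decreasing function $\varphi:[0,1]\to[0,1]$ that is positive on $(0,1]$. It is *flat* if $\varphi(s)=O(s^N)$ as $s\downarrow0$, for every $N$. Our third hypothesis links the weight to the data.

- **(H3):** One of the following holds.
  - (a) $\varphi\equiv1$.
  - (b) $\varphi(s)=s^{q-1}$ for an integer $q\ge2$, and the data have moduli satisfying (1).
  - (c) $\varphi$ satisfies (2), and the data have moduli $\theta_h(\rho)=\theta_f(\rho)=(\rho\wedge1)^\alpha$ for some $\alpha\in(0,1]$.

*Notation:* We use $\vee$ and $\wedge$ for maximum and minimum, and $|E|$ for Lebesgue measure. A supremum over the empty set is $-\infty$. Given an admissible process $(\bar x,\bar u)$, let $S(t,s)$ be the transition matrix of $\dot y=\nabla_xf(\bar x(t),\bar u(t))y$, and put

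$$\begin{aligned}
\Delta f(s,u)&:=f(\bar x(s),u)-f(\bar x(s),\bar u(s)), & I&:=\{0\}\cup\{j\ge1:g_j(\bar x(1))=0\},\\
G_j(s,u)&:=\Delta f(s,u)\cdot S^T(1,s)\nabla g_j(\bar x(1)), & A_k&:=\{t:h_k(\bar x(t))=0\},\\
K_k(t,s,u)&:=\Delta f(s,u)\cdot S^T(t,s)\nabla h_k(\bar x(t)), & A_k^\gamma&:=\{t:h_k(\bar x(t))\ge-\gamma\}.
\end{aligned}$$

The first-order minimax condition of [9, Thm. 7.1] then reads: for a.e. $s$ and all $u\in\Omega$,

$$\max_{j\in I}G_j(s,u)\ \vee\ \max_k\ \max_{t\in A_k\cap[s,1]}K_k(t,s,u)\ \ge0. \tag{3}$$

For $\gamma>0$ and $0\le s<b\le1$, define the set of *inward control values*

$$\Omega_\gamma(s,b):=\{u\in\Omega:\ K_k(t,s,u)\le-\gamma\varphi(t-s)\text{ for all $k$ and all } t\in A_k^\gamma\cap(s,b]\}.$$

This set grows as $\gamma$ decreases.

## 3 Analytical Tools

In this section $(\bar x,\bar u)$ is any admissible process.

1\. *Measurable Selection.* By continuity in $t$, the inequalities defining $\Omega_\gamma(s,b)$ need only be tested at the points $t>s$ of a countable dense subset of $A_k^\gamma\cap[0,b]$. So $s\mapsto\Omega_\gamma(s,b)$ has a Lebesgue–Borel measurable graph. By the projection and Aumann selection theorems (see [13, Ch. 2]), the set of times at which it is non-empty is measurable, and it has a measurable selection there. The same holds if we add the inequalities $G_j(s,u)\le-\gamma$, $j\in I$.

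2\. *Variations on a Measurable Set.* Given $v\in\mathcal U$ and a measurable set $E\subset[0,1]$, let $u_E$ equal $v$ on $E$ and $\bar u$ elsewhere. Let $x_E$ be its state trajectory, and put

$$\sigma_E(t):=|E\cap[0,t]|,\qquad y_E(t):=\int_{E\cap[0,t]}S(t,s)\Delta f(s,v(s))\,ds .$$

**Proposition 3.1** *Let the data have moduli $(\theta_h,\theta_f)$. There is a constant $C$, independent of $E$, $v$ and $t$, such that, with $\sigma=\sigma_E(t)$:*

(a) $|x_E(t)-\bar x(t)|\le C\sigma$,

(b) $|x_E(t)-\bar x(t)-y_E(t)|\le C\sigma^2+C\theta_f(\sigma)\int_{E\cap[0,t]}(t-s)\,ds$,

(c) *for each $k$,*

$$h_k(x_E(t))-h_k(\bar x(t))\le\int_{E\cap[0,t]}\Big(K_k(t,s,v(s))+C\theta_h(\sigma)+C(t-s)\theta_f(\sigma)\Big)ds .$$

**Proof** The function $z=x_E-\bar x$ satisfies $\dot z=f(x_E,u_E)-f(\bar x,u_E)+\mathbf 1_E\,\Delta f(\cdot,v)$. Gronwall's inequality gives (a). By variation of constants,

$$z(t)-y_E(t)=\int_0^tS(t,s)\zeta(s)\,ds,\qquad \zeta:=f(x_E,u_E)-f(\bar x,u_E)-\nabla_xf(\bar x,\bar u)z .$$

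Every modulus satisfies $\theta(C\rho)\le C\theta(\rho)$ for $C\ge1$. Hence, for $s\le t$, we have $|\zeta(s)|\le C\sigma$ if $s\in E$, and $|\zeta(s)|\le C\sigma_E(s)\theta_f(\sigma)$ if $s\notin E$. Since $\int_0^t\sigma_E(s)ds=\int_{E\cap[0,t]}(t-s)ds$, we obtain (b).

Finally, $h_k(x_E(t))-h_k(\bar x(t))\le\nabla h_k(\bar x(t))\cdot z(t)+C\sigma\theta_h(\sigma)$. Inserting (b), and using $\sigma\le\theta_h(\sigma)/\theta_h(1)$, gives (c). $\square$

3\. *Cascades.* Under (H3), define a non-decreasing function $\vartheta$ on $[0,1]$ by

$$\vartheta(\sigma):=\begin{cases}\theta_h(\sigma)+\theta_f(\sigma)&\text{in case (a)},\\ \theta_h(\sigma)&\text{in case (b) with } q=2,\\ \theta_h(\sigma)+\theta_f(\sigma)^{(q-1)/(q-2)}&\text{in case (b) with } q\ge3,\\ \sigma^\alpha&\text{in case (c)}.\end{cases}$$

For any $C,\gamma>0$ there is $C_1$ such that, for all small $\sigma$,

$$C\theta_h(\sigma)+Cd\,\theta_f(\sigma)\le\tfrac\gamma2\varphi(d)+C_1\vartheta(\sigma)\quad\text{for all } d\in[0,1]. \tag{4}$$

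This is immediate in cases (a) and (c). In case (b) with $q=2$, it holds as soon as $C\theta_f(\sigma)\le\gamma/2$. For $q\ge3$, it is Young's inequality with exponents $q-1$ and $(q-1)/(q-2)$.

**Lemma 3.1** *Assume (H3) and take $L>0$. There are positive sequences $\sigma_i$, strictly decreasing to $0$, and $\ell_i$, with $\sum_i\ell_i<\infty$, such that for all large $i$*

$$\sigma_i\le\ell_i\quad\text{and}\quad L\,\sigma_i\vartheta(\sigma_i)\le\sigma_{i+2}\,\varphi(\ell_{i+1}). \tag{5}$$

**Proof** In case (a), take $\sigma_i=\ell_i=2^{-i}$. In case (b), take

$$\sigma_i=2^{-i},\qquad \ell_{i+1}=2^{-i}+\big(4L\vartheta(2^{-i})\big)^{1/(q-1)}.$$

Then (5) holds. The $\ell_i$ are summable by (1) and the subadditivity of $\rho\mapsto\rho^{1/(q-1)}$.

In case (c), put $a=(1+\alpha/2)^{1/2}$ and $\sigma_i=\exp(-a^i)$, so that

$$\sigma_i\vartheta(\sigma_i)/\sigma_{i+2}=\exp(-\alpha a^i/2).$$

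Let $d_i$ be the length of the interval $\{s:\varphi(s)<\exp(-\alpha a^i/4)\}$. A point $s>0$ belongs to at most $C\big(1+\log\log(e/\varphi(s))\big)$ of these intervals, with $C$ depending only on $\alpha$. Thus $\sum_id_i<\infty$, by (2). Take $\ell_{i+1}=d_i+\sigma_{i+1}$. For large $i$ we have $\varphi(\ell_{i+1})\ge\exp(-\alpha a^i/4)\ge L\exp(-\alpha a^i/2)$, which gives (5). $\square$

**Proposition 3.2** (Feasible Cascades) *Assume (H3). Take $b\in(0,1]$, $\gamma>0$, a set $E\subset[0,b)$ of positive measure, and $v\in\mathcal U$ with $v(s)\in\Omega_\gamma(s,b)$ for all $s\in E$. Then there are measurable sets $E_N\subset E$, with $0<|E_N|\to0$, such that each $x_{E_N}$ satisfies the state constraints on $[0,b]$.*

**Proof** Take $C$ from Proposition 3.1 and $C_1$ from (4). Apply Lemma 3.1 with $L=2C_1/\gamma$. For large $i$, choose $t_i$ such that

$$|E\cap[0,t_i]|=\sum_{j\ge i}\ell_j .$$

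The $t_i$ decrease to a limit $\tau$, and $t_i-t_{i+1}\ge|E\cap(t_{i+1},t_i]|=\ell_i$. Since $\sigma_i\le\ell_i$, we can choose $F_i\subset E\cap(t_{i+1},t_i]$ with $|F_i|=\sigma_i-\sigma_{i+1}$. Put $E_N=\bigcup_{i\ge N}F_i$, so that $|E_N|=\sigma_N$.

Let $N$ be large, and fix $k$ and $t\in[0,b]$. If $t\le\tau$, then $x_{E_N}(t)=\bar x(t)$. If $t\notin A_k^\gamma$, then $h_k(x_{E_N}(t))<0$ by Proposition 3.1(a), once $N$ exceeds a bound independent of $t$.

Suppose then that $t>\tau$ and $t\in A_k^\gamma$. Let $i\ge N$ be the least index with $t>t_{i+1}$. Then $\sigma_{E_N}(t)\le\sigma_i$. Moreover, $t-s\ge\ell_{i+1}$ for every $s$ in the subset $E_{i+2}$ of $E_N$. Proposition 3.1(c), (4) and (5) give

$$\begin{aligned}h_k(x_{E_N}(t))-h_k(\bar x(t))&\le-\frac\gamma2\int_{E_N\cap[0,t]}\varphi(t-s)\,ds+C_1\sigma_i\vartheta(\sigma_i)\\&\le-\frac\gamma2\,\sigma_{i+2}\varphi(\ell_{i+1})+C_1\sigma_i\vartheta(\sigma_i)\ \le\ 0.\qquad\square\end{aligned}$$

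## 4 Necessary Conditions of Optimality

**Theorem 4.1** (The Weighted Minimax Condition) *Let $(\bar x,\bar u)$ be a minimizer for (S), and assume (H1)–(H3). Then, for a.e. $s\in[0,1)$ and all $u\in\Omega$,*

$$\max_{j\in I}G_j(s,u)\ \vee\ \max_k\sup_{t\in A_k\cap(s,1]}\frac{K_k(t,s,u)}{\varphi(t-s)}\ \vee\ \max_{\{k:\,s\in A_k\}}\limsup_{t\downarrow s}\frac{K_k(t,s,u)}{\varphi(t-s)}\ \ge\ 0. \tag{6}$$

**Proof** Suppose that (6) fails at $(s,u)$. For each $k$, the function

$$t\mapsto h_k(\bar x(t))\wedge\frac{K_k(t,s,u)}{\varphi(t-s)}$$

is continuous and negative on $(s,1]$, and has a negative upper limit as $t\downarrow s$. So it is bounded above by a negative constant. Consequently, for all small $\gamma>0$,

$$u\in\Omega_\gamma(s,1)\quad\text{and}\quad G_j(s,u)\le-\gamma\ \text{ for all } j\in I. \tag{7}$$

Assume that the theorem is false. Letting $\gamma$ run through the numbers $1/i$ and using measurable selection, we find $\gamma>0$, a set $E$ of positive measure and $v\in\mathcal U$ such that (7) holds with $u=v(s)$ for all $s\in E$.

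Proposition 3.2, with $b=1$, provides trajectories $x_{E_N}$ that satisfy the state constraints on $[0,1]$. By Proposition 3.1(b),

$$g_j(x_{E_N}(1))\le g_j(\bar x(1))-\gamma|E_N|+o(|E_N|)\quad\text{for } j\in I.$$

The other endpoint constraints remain inactive for large $N$. We have therefore found an admissible process of lower cost, a contradiction. $\square$

**Corollary 4.1** *Let $(\bar x,\bar u)$ be a minimizer for (S), and assume (H1)–(H2). Suppose that the $h_k$ are real analytic, that $f$ is real analytic on a neighborhood of $\mathbb R^n\times\Omega$, and that $\bar u$ is piecewise analytic. Then, for a.e. $s$, there is no $u\in\Omega$ such that*

$$G_j(s,u)<0\ \text{ for all } j\in I,\qquad K_k(t,s,u)<0\ \text{ for all $k$ and all } t\in A_k\cap(s,1]. \tag{8}$$

**Proof** On each open interval where $\bar u$ is analytic, $h_k(\bar x(\cdot))$ either vanishes identically or has isolated zeros. So, for all but countably many $s$, the functions $t\mapsto K_k(t,s,u)$ are analytic near $s$, and $s$ is interior to every $A_k$ that contains it.

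Suppose that (8) holds at such a point. For each $k$ with $s\in A_k$, the first nonzero Taylor coefficient of $K_k(\cdot,s,u)$ at $s$ is negative. Together with the compactness of $A_k\cap[s+\delta,1]$ for $\delta>0$, this shows that (6) fails at $(s,u)$ with $\varphi(d)=d^{\,q-1}$, for some $q\ge2$. The data have Lipschitz moduli, so (H3)(b) holds for every $q$. By Theorem 4.1, these points $s$ lie in a countable union of null sets. $\square$

We turn to the multiplier rule. Here we also allow an endpoint constraint $\psi(x(1))=0$, where $\psi:\mathbb R^n\to\mathbb R^l$ is of class $C^1$. We call the resulting problem $(S')$; it reduces to (S) when $l=0$. The inward pointing hypothesis is as follows, for a given $b\in(0,1)$.

- **(CQ):** For every $\delta\in(0,b)$ there is $\gamma>0$ such that $\{s\in(0,\delta):\Omega_\gamma(s,b)\neq\emptyset\}$ has positive measure.

We say that (CQ) holds *uniformly* if one $\gamma$ serves for all $\delta$.

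**Theorem 4.2** (A Non-degenerate Minimum Principle) *Let $(\bar x,\bar u)$ be a minimizer for $(S')$. Assume (H1)–(H3) and (CQ). Then there exist $\lambda_j\ge0$ $(j\in I)$, $\eta\in\mathbb R^l$, and nonnegative Borel measures $\nu_k$ on $(0,1]$, concentrated on $A_k$ and finite on compact subsets of $(0,1]$, with the following properties.*

(a) $|\lambda|+|\eta|+\sum_k\nu_k([b,1])>0$.

(b) *For a.e. $s$, we have $\Delta f(s,u)\cdot p(s)\ge0$ for all $u\in\Omega$, where*

$$p(s):=S^T(1,s)\Big(\sum_{j\in I}\lambda_j\nabla g_j(\bar x(1))+\nabla\psi(\bar x(1))^T\eta\Big)+\sum_k\int_{(s,1]}S^T(t,s)\nabla h_k(\bar x(t))\,d\nu_k(t).$$

(c) *If (CQ) holds uniformly, then $\int_{(0,1]}\varphi(t)\,d\nu_k(t)<\infty$ for each $k$.*

**Proof** All gradients below are evaluated along $\bar x$.

*Step 1: A cascade before time $\delta$.* Fix $\delta\in(0,b)$. By (CQ) and measurable selection, Proposition 3.2 applies with some $\gamma>0$ and some $E\subset(0,\delta/2)$. Write $\sigma_N=|E_N|$. Along a subsequence, $\sigma_N^{-1}y_{E_N}(\delta)$ converges to a vector $w$. Put $y^0(t)=S(t,\delta)w$. Then $x_{E_N}(\delta)=\bar x(\delta)+\sigma_Nw+o(\sigma_N)$, and

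$$\nabla h_k\cdot y^0(t)=\lim_N\frac1{\sigma_N}\int_{E_N}K_k(t,s,v(s))\,ds\le-\gamma\varphi(\delta/2)\quad\text{for } t\in A_k\cap[\delta,b]. \tag{9}$$

Let $Y$ be the convex set of functions on $[\delta,1]$ of the form

$$y(t)=y^0(t)+\sum_{i=1}^Jc_i\int_\delta^tS(t,s)\Delta f(s,v_i(s))\,ds,\qquad J\ge1,\ c_i\ge0,\ v_i\in\mathcal U. \tag{10}$$

*Step 2: Separation.* We claim that there is a nonzero triple $(\lambda,\eta,\nu)$, with $\lambda\ge0$ and each $\nu_k$ a finite nonnegative measure on $A_k\cap[\delta,1]$, such that

$$\sum_{j\in I}\lambda_j\nabla g_j\cdot y(1)+\eta\cdot\nabla\psi\,y(1)+\sum_k\int\nabla h_k\cdot y\,d\nu_k\ge0\quad\text{for all } y\in Y. \tag{11}$$

If $0$ is not interior to the convex set $\{\nabla\psi\,y(1):y\in Y\}\subset\mathbb R^l$, separation in $\mathbb R^l$ gives (11) with $\lambda=0$ and $\nu=0$. Suppose therefore that $0$ is interior. (This includes the case $l=0$.)

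Let $\mathcal C$ be the set of $(a,\xi,z)\in\mathbb R^I\times\mathbb R^l\times C([\delta,1];\mathbb R^{N_s})$ for which some $y\in Y$ satisfies

$$\nabla g_j\cdot y(1)<a_j\ \ (j\in I),\qquad\nabla\psi\,y(1)=\xi,\qquad\nabla h_k\cdot y<z_k\ \text{ on } A_k\cap[\delta,1]\ \ (\text{all } k).$$

This set is convex. It has non-empty interior, because a bounded subset of $Y$ attains all small values of $\xi$. If $0\notin\mathcal C$, the Hahn–Banach and Riesz theorems give (11). The sign and support properties follow because $a$ can be increased freely, as can $z_k$, and $z_k$ is unrestricted off $A_k$.

Suppose instead that $0\in\mathcal C$, with associated function $y^*$. Choose $l+1$ elements of $Y$ whose images under $y\mapsto\nabla\psi\,y(1)$ are the vertices of a simplex with $0$ in its interior. Replace them by convex combinations with $y^*$, giving $y^*$ a common coefficient close to $1$. We obtain a simplex $\Sigma\subset\mathbb R^l$, containing a ball of radius $\kappa>0$ about $0$, and an affine map $\xi\mapsto y_\xi$ from $\Sigma$ to $Y$ such that

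$$\nabla g_j\cdot y_\xi(1)<0\ \ (j\in I),\qquad\nabla\psi\,y_\xi(1)=\xi,\qquad\nabla h_k\cdot y_\xi<0\ \text{ on } A_k\cap[\delta,1].$$

We may write $y_\xi$ in the form (10) with fixed $v_i$ and affine coefficients $c_i(\xi)\ge0$. Let $x_{N,\xi}$ solve

$$\dot x=f(x,\bar u)+\sigma_N\sum_ic_i(\xi)\big(f(x,v_i)-f(x,\bar u)\big)\ \text{ on }[\delta,1],\qquad x(\delta)=x_{E_N}(\delta).$$

By Gronwall's inequality, $x_{N,\xi}=\bar x+\sigma_Ny_\xi+o(\sigma_N)$, uniformly in $t$ and $\xi$. The function $\nabla h_k\cdot y_\xi$ is uniformly negative near $A_k\cap[\delta,1]$, and $h_k(\bar x)$ is uniformly negative on the rest of $[\delta,1]$. So we can fix $N$ such that, for every $\xi\in\Sigma$, we have $\sigma_N\sum_ic_i(\xi)\le1$ and $x=x_{N,\xi}$ satisfies

$$\begin{gathered}g_0(x(1))<g_0(\bar x(1)),\qquad g_j(x(1))<0\ \ (j\ge1),\\ \max_k\max_{t\in[\delta,1]}h_k(x(t))<0,\qquad|\xi-\sigma_N^{-1}\psi(x(1))|<\kappa.\end{gathered} \tag{12}$$

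We now use Gamkrelidze's chattering construction [5]. Divide $[\delta,1]$ into $P$ equal cells. In each cell, apply $v_1,\dots,v_J$ on consecutive subintervals of relative lengths $\sigma_Nc_i(\xi)$, and apply $\bar u$ on the remainder. The resulting ordinary trajectory $x^P_\xi$, starting from $x_{E_N}(\delta)$, is continuous in $\xi$.

If $P\to\infty$ and $\xi_P\to\xi$, the indicator function of the set where $v_i$ is used converges weakly$^*$ to $\sigma_Nc_i(\xi)$. By Gronwall's inequality and the compactness of $\Sigma$, it follows that $x^P_\xi\to x_{N,\xi}$ uniformly in $t$ and $\xi$. Thus $x^P_\xi$ satisfies (12) for large $P$.

By Brouwer's theorem, the map $\xi\mapsto\xi-\sigma_N^{-1}\psi(x^P_\xi(1))$ has a fixed point in $\Sigma$. At this point $\psi(x^P_\xi(1))=0$. Following $x_{E_N}$ on $[0,\delta]$ and $x_\xi^P$ on $[\delta,1]$ gives an admissible process of lower cost. This contradiction proves the claim.

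*Step 3: Multipliers on $[\delta,1]$.* In (11), take $J=1$, divide by $c_1$ and let $c_1\to\infty$. Fubini's theorem gives $\int_\delta^1\Delta f(s,v_1(s))\cdot p(s)\,ds\ge0$ for all $v_1\in\mathcal U$. Let $v_1$ equal a point of a countable dense subset of $\Omega$ on an arbitrary measurable set, and $\bar u$ elsewhere. This gives the inequality in (b) for a.e. $s\in(\delta,1)$.

Next, take $y=y^0$ in (11). By (9),

$$\gamma\varphi(\delta/2)\sum_k\nu_k([\delta,b])\le C\Big(|\lambda|+|\eta|+\sum_k\nu_k((b,1])\Big).$$

Since the triple is nonzero, the right side is positive. We may therefore normalize so that

$$|\lambda|+|\eta|+\sum_k\nu_k([b,1])=1. \tag{13}$$

*Step 4: Passage to the limit.* Take $\delta_i\downarrow0$, with multipliers $(\lambda^i,\eta^i,\nu^i)$ satisfying (13) and costates $p^i$. Given $\tau\in(0,b)$, (CQ) provides $s\in(0,\tau)$, $\gamma>0$ and $u\in\Omega_\gamma(s,b)$ such that $\Delta f(s,u)\cdot p^i(s)\ge0$ whenever $\delta_i<s$. Splitting the integral in $p^i(s)$ at $b$ and using (13), we find

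$$\gamma\sum_k\int_{(s,b]}\varphi(t-s)\,d\nu^i_k(t)\le C, \tag{14}$$

where $C$ depends only on the data. Hence the numbers $\nu_k^i([\tau,1])$ are bounded in $i$.

Along a diagonal subsequence, $(\lambda^i,\eta^i)\to(\lambda,\eta)$, and $\nu^i_k\to\nu_k$ against continuous functions that vanish near $0$. Each $\nu_k$ is concentrated on $A_k$. Since $[b,1]$ is compact, $\nu_k([b,1])\ge\limsup_i\nu^i_k([b,1])$, and (a) follows. Also $p^i(s)\to p(s)$ whenever $s>0$ is not an atom of any $\nu_k$, which proves (b).

By (b), the limit measures also satisfy an estimate of the form (14). If (CQ) holds uniformly, we can use it along a sequence $s\downarrow0$ with $\gamma$ fixed. Fatou's lemma then gives (c). $\square$

**Comments.**

1. For $\varphi\equiv1$, condition (6) is (3). For any weight, (6) implies (3).

2. Suppose that the data are smooth and that $h_k$ has order $q$ in the classical sense. Thus its time derivatives along the dynamics are independent of $u$ up to order $q-1$, and the next one is $h_k^{(q)}(x,u)$. Differentiating $K_k$ repeatedly in $t$ gives
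$$\lim_{t\downarrow s}\frac{K_k(t,s,u)}{(t-s)^{q-1}}=\frac{h_k^{(q)}(\bar x(s),u)-h_k^{(q)}(\bar x(s),\bar u(s))}{(q-1)!}.$$
In (6), this quantity takes the place of the term $K_k(s,s,u)$ of (3), which is zero when $q\ge2$.

3. If $\varphi\equiv1$ and (CQ) holds uniformly, the measures are finite, and Theorem 4.2 is a smooth-data result of the type proved in [3]. Section 7 shows that infinite measures cannot be avoided in general. Property (a) excludes degeneracy at the initial time. It does not exclude an atom at $t=1$ whose effect is cancelled by the endpoint multipliers.

## 5 Sharpness of the Hypotheses

Call a problem (S) a *counterexample for $\varphi$* if it satisfies (H1)–(H2) and has a minimizer at which (CQ) holds uniformly, while the conclusions of Theorems 4.1 and 4.2 both fail.

**Theorem 5.1** *In each of the following cases there is a counterexample for $\varphi$ with scalar control, linear cost, one state constraint and no right endpoint constraints.*

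(i) *$\varphi(s)=s^{q-1}$ with $q\ge2$ an integer, and $\theta$ is a modulus with $\int_0^1\theta(\rho)^{1/(q-1)}d\rho/\rho=\infty$. Here $f$ can be taken linear, with $\nabla h$ having modulus $\theta$.*

(ii) *$\varphi(s)=s^{q-1}$ with $q\ge3$ an integer, and $\theta$ is a modulus with $\int_0^1\theta(\rho)^{1/(q-2)}d\rho/\rho=\infty$. Here $h$ can be taken linear, with $\nabla_xf$ having modulus $\theta$.*

(iii) *$\varphi$ is a flat weight that violates (2). Here the data can be taken of class $C^\infty$.*

Combined with Sect. 4, this shows that (1) and (2) are exact criteria for the classes of problems described in the introduction. Parts (i) and (ii) rest on a lemma.

**Lemma 5.1** *Let $u:[0,1]\to[0,1]$ be measurable, put $\sigma(t)=\int_0^tu$, and suppose that $\sigma(1)>0$. For large $i$, let $t_i$ be the first time at which $\sigma=2^{-i}$. Then, for each $d\ge1$, the numbers*

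$$D_i:=\Big(2^i\int_0^{t_i}(t_i-s)^du(s)\,ds\Big)^{1/d}$$

*are summable.*

**Proof** The integral of $u$ over $[t_{i+j+1},t_{i+j}]$ is $2^{-i-j-1}$. Hence $D_i^d\le\sum_{j\ge0}2^{-j}(t_i-t_{i+j+1})^d$, and so

$$D_i\le\sum_{j\ge0}2^{-j/d}(t_i-t_{i+j+1}).$$

Sum over $i$, using the telescoping bound $\sum_i(t_i-t_{i+j+1})\le j+1$. $\square$

**Proof of Theorem 5.1** In each case we take $\Omega=[0,1]$, $x_0=0$ and $\bar u\equiv0$, and we arrange the following.

- **(A):** The state constraint is active on all of $[0,1]$. There are $\gamma>0$ and a set $E$, of positive measure in every interval $(0,\delta)$, such that $G_0(s,1)=-1$ and $K(t,s,1)\le-\gamma\varphi(t-s)$ for all $s\in E$ and $t\in(s,1]$.
- **(B):** $(\bar x,\bar u)$ is the only admissible process.

These properties suffice. By (B), the process is a minimizer. By (A), (CQ) holds uniformly for every $b$, and (6) fails on $E$. If $\lambda_0+\nu([b,1])>0$, then

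$$\Delta f(s,1)\cdot p(s)=-\lambda_0+\int_{(s,1]}K(t,s,1)\,d\nu(t)<0\quad\text{for } s\in E\cap(0,b),$$

so the conclusion of Theorem 4.2 fails too.

To prove (B), we shall assume that some admissible process has $\sigma(1)>0$, where $\sigma(t)=\int_0^tu$, and reach a contradiction.

In (i) and (ii), write $d=q-1$ and $\omega(\rho)=\int_0^{\rho\vee0}\theta$. The function $\omega$ is Lipschitz and $C^1$, its derivative has modulus $\theta$, and $\omega'(0)=0$. By concavity of $\theta$, we have $\omega(\rho)\ge\rho\,\theta(\rho)/2$ for $\rho\ge0$.

(i): Take

$$\dot x_1=x_2,\ \dots,\ \dot x_{q-1}=x_q,\ \dot x_q=u,\qquad h(x)=\omega(x_q)-x_1,\qquad g_0(x)=-x_q .$$

Then $K(t,s,1)=-(t-s)^d/d!$, so (A) holds with $E=(0,1)$. The state constraint reads

$$\omega(\sigma(t))\le\frac1{d!}\int_0^t(t-s)^du(s)\,ds .$$

At $t=t_i$ it gives $\theta(2^{-i})\le2D_i^d$. By Lemma 5.1, $\sum_i\theta(2^{-i})^{1/(q-1)}<\infty$, contrary to the divergence of the integral.

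(ii): Modify the preceding problem by taking $\dot x_1=x_2-\omega(x_q)$ and $h(x)=-x_1$. The linearization is unchanged, so (A) holds. Since $\int_0^t\omega(\sigma(s))ds=\int_0^t(t-s)\theta(\sigma(s))u(s)ds$, the state constraint reads

$$\int_0^t\Big((t-s)\,\theta(\sigma(s))-\frac{(t-s)^d}{d!}\Big)u(s)\,ds\le0 .$$

Define $\delta_i>0$ by $4\delta_i^{d-1}=\theta(2^{-i})$, and take $t=t_i+\delta_i$, which is less than $1$ for large $i$. The integrand is nonnegative on $[t_i,t]$. So the inequality persists when we integrate over $[0,t_i]$ only. On that interval,

$$t-s\ge\delta_i\qquad\text{and}\qquad\frac{(t-s)^d}{d!}\le\delta_i^d+(t_i-s)^d,$$

the latter because $2^{d-1}\le d!$. Therefore

$$2\cdot2^{-i}\delta_i^d\le\delta_i\,\omega(2^{-i})\le2^{-i}(\delta_i^d+D_i^d),$$

which means that $\delta_i\le D_i$. By Lemma 5.1, $\sum_i\theta(2^{-i})^{1/(q-2)}<\infty$, again a contradiction.

(iii): The kernel $K$ is a finite sum of products of a function of $t$ and a function of $s$, so we cannot just prescribe $K=-\varphi(t-s)$. Instead, we let the control reach the constraint through short pulses placed at dyadic times.

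*Construction.* Choose a smooth function $\beta\ge0$, supported in $[0,1]$, with integral $1$. Choose a smooth function $\chi\ge0$, supported in $[-1,2]$ and equal to $1$ on $[0,1]$. For $j\ge1$, let $\mathcal D_j$ be the set of multiples of $2^{-j}$ in $(0,1)$, and put

$$w_j=4^{-j}/12,\qquad\varepsilon_j=\varphi(1\wedge2^{2-j}),$$

$$B(t)=\sum_{j\ge1}\sum_{c\in\mathcal D_j}\frac{\varepsilon_j}{w_j}\,\beta\Big(\frac{t-c}{w_j}\Big),\qquad Q(t)=\sum_{j\ge1}\sum_{c\in\mathcal D_j}\varepsilon_j\,\chi\Big(\frac{t-c}{w_j}\Big).$$

Since $\varphi$ is flat, $\varepsilon_j$ decays faster than any geometric sequence. Both series therefore converge uniformly with all their derivatives, and $B$ and $Q$ are bounded $C^\infty$ functions. Take

$$\dot x_1=B(x_3)x_2-Q(x_3)u,\quad\dot x_2=u,\quad\dot x_3=1,\qquad h(x)=x_2^2-x_1,\qquad g_0(x)=-x_2 .$$

Then $\bar x(t)=(0,0,t)$, $G_0(s,1)=-1$ and $K(t,s,1)=Q(s)-\int_s^tB$.

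*Verification of (A).* Let $E$ be the complement in $(0,1)$ of all the intervals $[c-w_j,c+2w_j]$, $c\in\mathcal D_j$. Such an interval meets $(0,\delta)$ only if $c\le2\delta$. Hence

$$|(0,\delta)\setminus E|\le\sum_j2\delta\,2^j\cdot3w_j=\delta/2 .$$

Take $s\in E$ and $t\in(s,1]$, and let $j$ be the least positive integer with $2^{1-j}\le t-s$. Then $[s,t]$ contains $[c,c+w_j]$ for some $c\in\mathcal D_j$, and $t-s\le1\wedge2^{2-j}$. Since $Q(s)=0$, we obtain $K(t,s,1)\le-\varepsilon_j\le-\varphi(t-s)$.

*Verification of (B).* For any process, $x_2=\sigma$ and

$$x_1(t)=\int_0^t\Big(\int_s^tB-Q(s)\Big)u(s)\,ds .$$

The contribution of a pair $(j,c)$ to the bracket is at most $\varepsilon_j$ when $s<c<t$, and is nonpositive otherwise. So the state constraint implies

$$\sigma(t)^2\le\sum_j\ \sum_{c\in\mathcal D_j,\ c<t}\varepsilon_j\,\sigma(c).$$

Put $R_J=\sum_{j>J}2^j\varepsilon_j$. If $t\in(0,1]$ is a multiple of $2^{-J}$, then every $c<t$ in $\mathcal D_j$ with $j\le J$ satisfies $c\le t-2^{-J}$. Hence $\sigma(t)^2\le R_0\,\sigma(t-2^{-J})+R_J\,\sigma(t)$. For such $t$, therefore,

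$$\sigma(t)\ge2R_J\quad\Longrightarrow\quad\sigma(t-2^{-J})\ge\sigma(t)^2/(2R_0). \tag{15}$$

Suppose that $\sigma(1)>0$. Put $\mu_0=\sigma(1)\wedge\frac12\wedge\frac1{2R_0}$ and $\mu_{i+1}=\mu_i^3$. Let $J_i$ be the least positive integer with $2R_{J_i}\le\mu_i$. The sequence $J_i$ is non-decreasing and tends to infinity.

Define $\tau_0=1$ and $\tau_{i+1}=\tau_i-2^{-J_i}$. By (15) and induction, $\tau_i$ is a multiple of $2^{-J_i}$ with $\sigma(\tau_i)\ge\mu_i$, and in particular $\tau_i>0$. It follows that the numbers $s_i:=2^{2-J_i}$ are summable.

For large $i$, the minimality of $J_i$ gives

$$\mu_0^{3^i}=\mu_i<2\sum_{j\ge J_i}2^j\varepsilon_j\le2\,\varphi(s_i)^{1/2}\sum_{j\ge1}2^j\varepsilon_j^{1/2},$$

and the last sum is finite. Thus $\log\log(e/\varphi(s_i))\le Ci$ for $i\ge i_0$, say. Since $\varphi$ is monotone,

$$\int_0^{s_{i_0}}\log\log\frac e{\varphi(s)}\,ds\le C\sum_{i\ge i_0}(i+1)(s_i-s_{i+1})\le C\Big(i_0s_{i_0}+\sum_{i\ge i_0}s_i\Big)<\infty .$$

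This contradicts the failure of (2). $\square$

**Comment:** For $\varphi(s)=\exp(-\exp(s^{-a}))$ with $a>0$, the weighted minimax condition is necessary for all $C^\infty$ problems if and only if $a<1$. In the counterexample of part (iii), the inequalities (8) hold with $u=1$ throughout $E$. So Corollary 4.1 becomes false if "real analytic" is replaced by "$C^\infty$", even when the optimal control is constant.

## 6 Example One

The first example shows that the weighted condition adds information, and that finitely many needles cannot replace the cascade. Consider

$$\begin{cases}\text{Minimize } -x_2(1)\text{ subject to}\\ \dot x_1=x_2,\quad\dot x_2=u,\quad u\in\{0,1\},\\ x_2(t)^2-x_1(t)\le0\ \text{ for all } t\in[0,1],\qquad x(0)=0,\end{cases}$$

with nominal process $(\bar x,\bar u)\equiv(0,0)$.

**Proposition 6.1**

(a) *The nominal process satisfies the first-order minimax condition (3). It also satisfies the classical minimum principle on every interval $[s,1]$, $0\le s<1$.*

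(b) *It violates (6) with $\varphi(s)=s$, and so is not a minimizer.*

(c) *No other admissible process has a control with finitely many switches.*

**Proof** We have $G_0(s,u)=-u$ and $K(t,s,u)=-(t-s)u$, and the constraint is always active.

(a): Condition (3) holds because $K(s,s,u)=0$. The minimum principle on $[s,1]$ holds with $\lambda_0=0$ and a unit mass at $s$.

(b): For $u=1$, the left side of (6) equals $-1$. Theorem 4.1 applies because the data are smooth.

(c): Let $s$ be the left endpoint of the first interval on which $u=1$. On that interval, $x_2^2-x_1=(t-s)^2/2$, which is positive for $t>s$. $\square$

**Comment:** Here $\nabla h(x)\cdot f(x,u)=x_2(2u-1)$. This vanishes at $x=0$ for every $u$, so first-order inward pointing conditions fail. It depends on $u$ in every neighborhood of $0$, so the constraint is not of second order in the classical sense either. Nevertheless, (CQ) holds uniformly with $\varphi(s)=s$.

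## 7 Example Two

The second example shows that infinite measures are needed in Theorem 4.2, even for polynomial data and under the uniform form of (CQ). It is obtained by adding a second control to an example of Dubovitskii (see [1]):

$$\begin{cases}\text{Minimize } x_2(1)+x_4(1)\text{ subject to}\\ \dot x_1=x_5u_1+x_3,\quad\dot x_2=u_1,\quad\dot x_3=x_4,\quad\dot x_4=u_2,\quad\dot x_5=1,\\ (u_1,u_2)\in[-1,1]\times[0,1],\\ -x_1(t)\le0\ \text{ for all } t\in[0,1],\qquad x(0)=0.\end{cases}$$

Let $(\bar x,\bar u)$ be the process with $\bar u\equiv0$.

**Proposition 7.1**

(a) *$(\bar x,\bar u)$ is a minimizer, and (CQ) holds uniformly with $\varphi(s)=s^2$.*

(b) *Up to a positive factor, the only multipliers satisfying (a) and (b) of Theorem 4.2 are $\lambda_0=1$ and $\nu=\delta_1+t^{-2}dt$, where $\delta_1$ is the unit mass at $1$. In particular, $\nu((0,1])=\infty$.*

**Proof** (a): Take an admissible process, and put $z(t)=\int_0^ts\,u_1(s)\,ds$, so that $|z(t)|\le t^2/2$. Then

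$$0\le x_1(t)=z(t)+\tfrac12\int_0^t(t-s)^2u_2(s)\,ds\le z(t)+\tfrac12t^2x_4(1).$$

Integration by parts gives

$$x_2(1)=z(1)+\int_0^1t^{-2}z(t)\,dt\ge-x_4(1).$$

So the cost is nonnegative, and the nominal process is a minimizer. Since $K(t,s,u)=-su_1-\frac12(t-s)^2u_2$, (CQ) holds with $u=(0,1)$ and $\gamma=\frac12$.

(b): We have $G_0(s,u)=u_1+u_2$. Taking $u=(\pm1,0)$ in Theorem 4.2(b) gives $\nu((s,1])=\lambda_0/s$ for a.e. $s$. Non-triviality forces $\lambda_0>0$, and this identity then determines $\nu$. The resulting multipliers do satisfy the minimum condition, because $\frac12\int_{(s,1]}(t-s)^2d\nu\le\frac12\int_{(0,1]}t^2d\nu=1$. $\square$

## Conclusions

The term $t=s$ makes the first-order minimax condition uninformative on boundary arcs of higher-order state constraints. It can be deleted for analytic dynamics and state constraints with a piecewise analytic optimal control, but not for all $C^\infty$ problems. It can be replaced by a weighted limit, and we have found exactly when this is legitimate in two settings. For integer power weights and prescribed moduli, the criterion is (1). For flat weights and $C^\infty$ data, it is (2). Under (CQ), the same criteria govern a non-degenerate minimum principle with locally finite measures. These criteria concern classes of problems, and an individual problem may satisfy the necessary conditions without satisfying (H3). We have not determined the criterion for an arbitrary weight combined with arbitrary moduli.
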